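\documentclass[onecolumn,11pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\Z}{\mathbb{Z}}

\begin{document}

\title{Multi-access Coded Caching with Linear Subpacketization: The Exact Rate under Uncoded Placement at Large-Memory Corner Points}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study multi-access coded caching with $K$ users, $K$ caches and $N\ge K$ files, where each user reads $L$ cyclically consecutive caches. Each file is cut into $F=cK$ equal subfiles, for an integer $c\ge1$. The placement is uncoded and identical across files, and the delivery is arbitrary. At memory $M=iN/K$, with $i$ a positive integer, let $s=K-iL\ge2$. The consecutive cyclic placement used in earlier work has optimal rate $s(s+1)/(2K)$. We prove that the optimum over all placements in the above class is exactly $s/K+(s-1)/F$ whenever $i\ge60cs^3\binom{(c+1)s}{s}$. This holds for every $L$, with no divisibility condition, and XOR transmissions suffice. An entropy converse, which also covers nonlinear delivery, shows that the condition on $i$ is necessary up to a factor polynomial in $c$ and $s$. In particular, for $F=K$ the optimum is $(2s-1)/K$ up to a threshold $s=\frac12\log_2i+O(\log\log i)$, and is strictly larger beyond it. For fixed $c$, the formula remains correct within a factor $1+o(1)$ in the much wider range $\log s\cdot\log\log s=o(\log i)$.
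\end{abstract}

\section{Introduction}\label{sec:intro}

Maddah-Ali and Niesen \cite{MN} showed that caches filled before the requests are known allow one coded broadcast to serve many users. In the multi-access coded caching (MACC) problem of Hachem, Karamchandani and Diggavi \cite{HKD}, the caches are shared. There are $K$ users and $K$ caches on a ring, each user reads $L$ consecutive caches, and each cache can hold the equivalent of $M$ of the server's $N$ files. One seeks the placement and the delivery that minimize the worst-case size of the broadcast.

Wan, Wei, Cheng and Caire \cite{WWCC} recently determined this rate within a factor of two under uncoded placement. Like the earlier policy of \cite{RK}, theirs may need exponentially many subfiles per file. Policies in which this number, the \emph{subpacketization} $F$, is linear in $K$ appear in \cite{MR,SR,WCW,KK,LCWC}. Our starting point is the paper of Kota and Karamchandani \cite{KK}. It fixes the consecutive cyclic placement of \cite{WCW}, improves the delivery through index coding, and closes by asking for lower bounds and for the exact rate-memory trade-off under linear subpacketization. The best delivery for that particular placement now follows from \cite{WWCC}. At $M=iN/K$ its rate is $s(s+1)/(2K)$, where $s=K-iL$. What remains is to find how much a different placement can gain without more subfiles.

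We answer this question at the corner points close to $M=N/L$, where $s\ge2$ is small compared with $i$. We assume that $N\ge K$, and that the placement is uncoded, is identical across files, and uses $F=cK$ equal subfiles for an integer $c$. Our contributions are the following.
\begin{itemize}
\item If $i\ge60cs^3\binom{(c+1)s}{s}$, the optimal rate is exactly $s/K+(s-1)/F$, for every $L$. For $F=K$, this reduces the number of transmissions from $s(s+1)/2$ to $2s-1$.
\item If $i<\binom{(c+1)s-1}{s-1}/(2s^2)$, no placement in this class attains that rate, whatever the delivery. This locates the threshold on $i$ up to a factor polynomial in $c$ and $s$. We also give a lower bound on the excess rate.
\item For fixed $c$ and $\epsilon>0$, the formula is correct within a factor $1+\epsilon$ as soon as $s\ge3$ and $i\ge s^{C\ln\ln s}$, where $C$ depends only on $c$ and $\epsilon$.
\end{itemize}

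Several ingredients come from earlier work. That $s/K+(s-1)/F$ is a lower bound follows from a standard acyclic-set argument; see \cite{CKSB,CHWW} for bounds of this kind with dedicated caches. For $L=1$ and special values of $K$, it is attained by the subset construction of Yan et al.\ \cite{YTCC}. We keep the local structure of that construction. The difficulty is to realize it with shared caches, for every large $K$, and without exceeding the size of any cache. The layer counting and pruning in our converse follow the treatment of induced matchings by Fox, Huang and Sudakov \cite[Section 3]{FHS}; see also \cite{LMSS}. Those arguments concern edge colorings, which correspond to one-shot XOR delivery \cite{YTCC,STD}. We replace colors by conditional entropies, so that the count applies to every code. The approximate policy adapts the nearly orthogonal vectors that were used in \cite{FLNRRS,GKK} to build Ruzsa--Szemer\'edi graphs.

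Sections \ref{sec:not} and \ref{sec:setting} give the notation, the model and the previous results. Section \ref{sec:icp} contains the index coding tools, Section \ref{sec:policy} outlines the policy, and Section \ref{sec:results} states the main results. Section \ref{sec:concl} concludes. The proofs of the theorems and a worked example are in the appendices.

\section{Notations}\label{sec:not}
\begin{itemize}
\item $[n]=\{1,\dots,n\}$, and $|A|$ is the size of the set $A$.
\item Users and caches are indexed by $\Z_K$, the integers modulo $K$.
\item $i$ and $c$ are positive integers, and
\[
M=\frac{iN}{K},\qquad F=cK,\qquad s=K-iL,\qquad D=cs .
\]
We assume $s\ge2$ throughout. Note that $KD=Fs$.
\item $R_l(M)=\dfrac sK+\dfrac{s-1}{F}=\dfrac{D+s-1}{F}$.
\end{itemize}

\section{Setting}\label{sec:setting}

The server holds $N\ge K$ files $\mathcal F_1,\dots,\mathcal F_N$ of $B$ bits each. Every cache holds at most $MB$ bits. User $u$ reads caches $u,u+1,\dots,u+L-1$.

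\subsubsection{Placement Phase}
Each file $\mathcal F_n$ is cut into $F$ equal subfiles $\mathcal F_{n,m}$, $m\in[F]$. Each cache selects at most $FM/N=ci$ indices $m$, and stores $\mathcal F_{n,m}$ for these $m$ and all $n$. We then say that it stores subfile $m$.

\subsubsection{Delivery Phase}
User $u$ requests file $d_u$. The server broadcasts at most $RB$ bits, which may be any function of the files and the requests. Every user must recover its file, without error, from the broadcast and its caches.

Let $R_F^*(M)$ be the infimum of the worst-case rate $R$ over all such placements, all deliveries and all $B$. Our lower bounds thus allow the delivery to split subfiles further. Our policies never do so, and hence have subpacketization $F$ in both phases, which is the convention of \cite{KK}.

\subsection{Previous Results}

The \emph{consecutive cyclic placement} has $F=K$ and stores subfile $m$ in caches $m,m+L,\dots,m+(i-1)L$. One of the bounds obtained for it in \cite{KK} is the following.

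\begin{proposition}[{\cite[Section VI]{KK}}]
If $X$ divides $K$ and $X\ge s+1$, the consecutive cyclic placement achieves the rate $sX/(2K)$ with linear subpacketization.
\end{proposition}

The next result concerns the placement with one subfile for each set of $i$ caches at pairwise cyclic distance at least $L$. Its subpacketization is $\frac Ki\binom{s+i-1}{i-1}$.

\begin{proposition}[{\cite[Theorem 1]{WWCC}}]\label{prop:wwcc}
For $N\ge K$, the optimal rate of this placement is $\frac{s(s+i)}{K(i+1)}$.
\end{proposition}

If $(i,L)$ is replaced by $(1,iL)$ in Proposition \ref{prop:wwcc}, the users have the same side information as under the consecutive cyclic placement. The optimal rate of the latter is therefore $s(s+1)/(2K)$. For $F=K$ and $L\ge2$, we know of no earlier policy that does better in the range covered by our policies. In particular, the rate of \cite{SR} is $s(s+i)/(2K)$, and the rates of \cite{LCWC} are at least one.

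We also record the acyclic-set bound mentioned in Section \ref{sec:intro}. A proof for our model is included in Appendix \ref{app:icp}.

\begin{proposition}\label{prop:basic}
$R_F^*(M)\ge R_l(M)$.
\end{proposition}

\begin{example}\label{ex:small}
Let $N=K=F=27$, $L=2$ and $M=i=12$, so that $s=3$. The consecutive cyclic placement needs rate $6/27$. The placement in Appendix \ref{app:example} achieves $5/27$, which is optimal by Proposition \ref{prop:basic}.
\end{example}

\section{Index Coding Problem -- Preliminaries}\label{sec:icp}

Given a placement, let $A_m$ be the set of users that \emph{miss} subfile $m$, that is, find it in none of their caches. The \emph{missing graph} $G$ is the bipartite graph that joins each subfile $m$ to the users in $A_m$. It defines an index coding problem (ICP) with one message $x_{u,m}$ for each edge. User $v$ has the want set and the interference set
\[
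\cW_v=\{x_{v,m}:v\in A_m\},\qquad \cI_v=\{x_{u,m}:u,v\in A_m,\ u\ne v\},
\]
and knows all other messages. Let $S^*(G)$ be the infimum, over all codes and message lengths, of the broadcast length divided by the message length.

Setting $x_{u,m}=\mathcal F_{d_u,m}$ turns an index code into a delivery for any request profile. Conversely, a delivery for $K$ distinct requests becomes an index code when all other subfiles are set to zero. So the optimal rate of the placement is $S^*(G)/F$.

Suppose that the messages are colored. User $v$ \emph{sees} the colors that occur in $\cW_v\cup\cI_v$. The coloring is \emph{proper} if, for every $v$, no message in $\cW_v$ shares its color with another message in $\cW_v\cup\cI_v$. Like \cite{KK}, we use the local coloring bound of Shanmugam, Dimakis and Langberg.

\begin{lemma}[\cite{SDL}]\label{lem:local}
If every user sees at most $S$ colors of a proper coloring, then $S$ message-sized transmissions suffice. If there are $S+1$ colors in total, these transmissions can be XORs of messages.
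\end{lemma}

To recall the code, let $y_\omega$ be the sum of the messages of color $\omega$, over a sufficiently large field. The server sends $S$ Vandermonde combinations of the $y_\omega$. A user computes $y_\omega$ for the colors it does not see, solves for the others, and subtracts known messages. With $S+1$ colors, the server can send $y_\omega\oplus y_{S+1}$ for $\omega\in[S]$, since every user already knows one of the sums.

Our new result on this ICP says that a short code forces $G$ to expand. Two users are one \emph{hop} apart in a subgraph of $G$ if they have a common neighbor in it.

\begin{theorem}\label{thm:icp}
Suppose that every user has degree at least $D$ in $G$, and let $S=S^*(G)$. Let $\tau\ge1$ be real and let $p\ge q\ge1$ be integers. Let $G'$ be a nonempty subgraph of $G$ such that
\begin{itemize}
\item every user of $G'$ has degree at least $p\tau$ in $G'$, and
\item every subfile $m$ of $G'$ has degree at least $q\tau$ in $G'$ and satisfies $|A_m|\ge S-D+2-\tau$.
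\end{itemize}
Then every user of $G'$ has at least $\binom{p+q-1}{q-1}$ users, itself included, within $q-1$ hops in $G'$.
\end{theorem}

\section{Our Policy}\label{sec:policy}

This section outlines the exactly optimal policy. Appendix \ref{app:exact} constructs it in full.

\subsection{Placement Phase}

We first decide which users miss a subfile, and then derive where to store it. Call a tuple of integers $(a_1,\dots,a_s)$ \emph{admissible} if, with $a_{s+1}=a_1+K$,
\[
a_{j+1}-a_j=1+\lambda_jL\qquad(j\in[s])
\]
for some integers $\lambda_j\ge0$. These integers then add up to $i$. A subfile with this tuple is stored in the $i$ caches
\begin{equation}\label{eq:store}
a_j+rL,\qquad j\in[s],\ 1\le r\le\lambda_j .
\end{equation}
Cache $k$ is read by users $k-L+1,\dots,k$. Hence the $s$ users $a_1,\dots,a_s$ miss the subfile, and every other user finds it in exactly one cache.

We begin with the $K$ rotations of one widely spaced admissible tuple, each taken $c$ times. We give the $s$ entries of each tuple distinct colors from $[D+s]$. The \emph{type} of an entry is the set of colors of the other $s-1$ entries. We then move the entries by small multiples of $L$, so that every user receives $D$ entries of one type and of distinct colors. A congruence condition on the colors ensures that no entries are left over. The displacements sum to zero in each residue class modulo $\gcd(K,L)$, and this keeps exactly $ci$ subfiles in every cache.

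\subsection{Delivery Phase}

Each entry corresponds to a message of the ICP and passes its color to that message. A user wants $D$ messages of distinct colors, and all of its interference falls into the $s-1$ colors of its type. By Lemma \ref{lem:local}, $D+s-1$ XORs serve all users.

\section{Main Results}\label{sec:results}

All results refer to the model of Section \ref{sec:setting}, with $N\ge K$, $M=iN/K$, $F=cK$ and $s=K-iL\ge2$. The access degree $L\ge1$ is arbitrary. We begin with the exact rate.

\begin{theorem}\label{thm:exact}
If $i\ge60cs^3\binom{(c+1)s}{s}$, then
\[
R_F^*(M)=\frac sK+\frac{s-1}{F}.
\]
The optimum is attained by broadcasting $(c+1)s-1$ XORs of subfiles.
\end{theorem}

The next theorem shows that an exponential condition on $i$ cannot be avoided.

\begin{theorem}\label{thm:converse}
(a) If $R_F^*(M)=R_l(M)$, then
\[
\min\{K,\,2s^2i\}\ \ge\ \binom{(c+1)s-1}{s-1}.
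\]
(b) For all $i\ge1$,
\[
R_F^*(M)\ \ge\ R_l(M)+\frac1F\left(\frac{s}{16\log_2(8s^2i)}-\frac14\right).
\]
\end{theorem}

The sufficient and the necessary bounds on $i$ differ by the factor $120c(c+1)s^5$. For $c=1$, the estimates $\binom{2s}{s}\le4^s$ and $\binom{2s-1}{s-1}\ge4^s/(4s)$ give the following.

\begin{corollary}
Let $F=K$. Then $R_K^*(M)=(2s-1)/K$ if $i\ge60s^34^s$, and $R_K^*(M)>(2s-1)/K$ if $i<4^s/(8s^3)$. The transition thus occurs at $s=\frac12\log_2i+O(\log\log i)$, uniformly in $L$.
\end{corollary}

Although the formula stops being exact at this threshold, it remains accurate far beyond it.

\begin{theorem}\label{thm:approx}
For every $c$ and every $\epsilon>0$ there is a constant $C=C(c,\epsilon)$ such that, if $s\ge3$ and $\ln i\ge C\ln s\cdot\ln\ln s$, then
\[
R_l(M)\le R_F^*(M)\le(1+\epsilon)R_l(M).
\]
The upper bound is achieved by a linear code that does not split subfiles.
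\end{theorem}

\begin{remark}
Fix $c$, and let $s\to\infty$ with $\log s\cdot\log\log s=o(\log i)$. With no limit on the subpacketization, the optimal rate under uncoded placement is $(1+o(1))s/K$. This follows from Proposition \ref{prop:wwcc} and the single-user bound $s/K$. By Theorem \ref{thm:approx}, restricting to $cK$ subfiles costs the factor $1+1/c+o(1)$. The consecutive cyclic placement costs a factor of about $s/2$.
\end{remark}

\begin{remark}
The bound on $K$ in Theorem \ref{thm:converse}(a) holds with equality for the construction of \cite{YTCC}. There $L=1$, the users are the $(s-1)$-subsets of $[D+s-1]$, the subfiles are its $s$-subsets, and a user misses the subfiles that contain it. Hence no delivery, linear or not, reaches $R_l(M)$ with fewer users.
\end{remark}

\begin{remark}
Acyclic-set bounds cannot give Theorem \ref{thm:converse}(a). Take $c=1$ and a Sidon set $0\le\sigma_1<\dots<\sigma_s=O(s^2)$, and use the rotations of the tuple $a_j=j+2sL\sigma_j$. Once $i$ exceeds a constant multiple of $s^3$, two users miss at most one common subfile. The largest acyclic set then has only $2s-1$ messages, although Theorem \ref{thm:converse} excludes that broadcast length until $i$ is exponential in $s$.
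\end{remark}

\section{Conclusions}\label{sec:concl}

For uncoded placements that treat all files alike and use $cK$ equal subfiles, we found the optimal MACC rate at the corner points where $s=K-iL$ is below a logarithmic threshold. We located that threshold, and for fixed $c$ we obtained the asymptotic rate when $\log s\cdot\log\log s=o(\log i)$. The polynomial factor in Theorem \ref{thm:exact} is not optimized, and Example \ref{ex:small} shows that much smaller systems can attain the same formula. Our results do not determine the rate when $s$ is a fixed power of $i$ or a fixed fraction of $K$. They also leave open the exact size of the excess rate beyond the threshold.

\appendices

\section{Proofs of Proposition \ref{prop:basic} and Theorem \ref{thm:icp}}\label{app:icp}

We use the standard submodular description of an index code; see \cite{BKL}. Let every user have degree at least $D$ in $G$, and let $S=S^*(G)$. Take a code with independent uniform $b$-bit messages and broadcast $Y$. For a set $X$ of messages with complement $X^c$, put
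\[
f(X)=\frac1bH(Y\mid X^c)=\frac1bH(Y,X^c)-|X^c|,\qquad f(X\mid Z)=f(X\cup Z)-f(Z).
\]
The function $f$ is nondecreasing and submodular, and $0\le f(X)\le|X|$. Moreover, $bf(\cW_v\mid\cI_v)$ is the mutual information between $Y$ and $\cW_v$ given the side information of user $v$. Since this user decodes,
\begin{equation}\label{eq:decode}
f(\cW_v\mid\cI_v)=|\cW_v|.
\end{equation}
Choose codes whose rates tend to $S$, and pass to a subsequence along which $f$ converges. The limit, again written $f$, has all of these properties and satisfies $f\le S$. As for entropy, $f(X\mid Z)$ obeys the chain rule, is subadditive in $X$ and nonincreasing in $Z$, and satisfies the triangle inequality $f(X\mid Z)\le f(X\mid X')+f(X'\mid Z)$.

Let $\cE_m=\{x_{u,m}:u\in A_m\}$. By \eqref{eq:decode} and subadditivity, $f(x_{v,m}\mid\cI_v)=1$ for each $v\in A_m$. Also $\cE_m\setminus\{x_{v,m}\}\subseteq\cI_v$. The chain rule gives the first of the following relations, and \eqref{eq:decode} gives the second:
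\begin{equation}\label{eq:ranks}
f(X)=|X|\quad\text{for }X\subseteq\cE_m,\qquad\qquad f(\cI_v)\le S-D .
\end{equation}
In particular, for every $m$,
\begin{equation}\label{eq:size}
|A_m|\le S-D+1 .
\end{equation}

\begin{proof}[Proof of Proposition \ref{prop:basic}]
Under any placement, a user finds at most $ciL=F-D$ subfiles in its caches, so its degree is at least $D$. Hence $\sum_m|A_m|\ge KD=Fs$, and some $m$ has $|A_m|\ge s$. Now \eqref{eq:size} gives $S\ge D+s-1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:icp}]
\emph{Interference changes slowly.} Let $u\ne v$ be adjacent to subfile $m$ in $G'$. The set $X=\cE_m\setminus\{x_{u,m},x_{v,m}\}$ lies in $\cI_u\cap\cI_v$. By \eqref{eq:ranks},
\[
f(\cI_u\mid\cI_v)\le f(\cI_u\mid X)\le S-D-(|A_m|-2)\le\tau .
\]
Fix a user $v_0$ of $G'$, restrict $G'$ to the component of $v_0$, and put $Z=\cI_{v_0}$. The \emph{level} $\ell(v)$ of a user is its distance from $v_0$ in hops. The level $\ell(m)$ of a subfile is one more than the least level of its neighbors in $G'$. The triangle inequality gives
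\[
f(\cI_v\mid Z)\le\ell(v)\tau,\qquad f(Z\mid\cI_v)\le\ell(v)\tau .
\]
If $v$ is a neighbor of $m$ of least level, then $\cE_m\subseteq\cI_v\cup\{x_{v,m}\}$. Therefore
\[
f(\cE_m\mid Z)\le(\ell(m)-1)\tau+1\le\ell(m)\tau .
\]

\emph{Edge weights.} For each edge of $G$, define
\[
w(v,m)=f(x_{v,m}\mid\cI_v\cup Z)\in[0,1].
\]
Since $\cI_v$ contains all other messages of $\cE_m$, the chain rule shows that every subfile of $G'$ satisfies
\begin{equation}\label{eq:wsub}
\sum_{v\in A_m}w(v,m)\le f(\cE_m\mid Z)\le\ell(m)\tau .
\end{equation}
For a user $v$ of $G'$, subadditivity and \eqref{eq:decode} give
\[
\sum_{m:\,v\in A_m}w(v,m)\ge f(\cW_v\mid\cI_v\cup Z)\ge|\cW_v|-f(Z\mid\cI_v),
\]
and so
\begin{equation}\label{eq:wuser}
\sum_{m:\,v\in A_m}\bigl(1-w(v,m)\bigr)\le\ell(v)\tau .
\end{equation}
All terms in \eqref{eq:wsub} and \eqref{eq:wuser} are nonnegative, so both bounds hold when the sums are restricted to edges of $G'$. Within $G'$, it follows that $w$ sums to at least $(p-j)\tau$ at a user of level $j$. Likewise, $1-w$ sums to at least $(q-j)\tau$ at a subfile of level $j$.

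\emph{Counting by levels.} Let $\alpha_j$ and $\beta_j$ be the numbers of users and of subfiles of level $j$. Edges of $G'$ at users of level at most $k-1$ end at subfiles of level at most $k$. Edges at subfiles of level at most $k$ end at users of level at most $k$. Summing $w$ over the first family of edges and $1-w$ over the second, we obtain
\begin{equation}\label{eq:levels}
\sum_{j=0}^{k-1}(p-j)\alpha_j\le\sum_{j=1}^kj\beta_j,\qquad\quad
\sum_{j=1}^{k}(q-j)\beta_j\le\sum_{j=1}^kj\alpha_j .
\end{equation}
The numbers $\alpha_j^*=\binom pj\binom{q-1}{j}$ and $\beta_j^*=\binom pj\binom{q-1}{j-1}$ satisfy both relations with equality, because $(p-j+1)\alpha^*_{j-1}=j\beta_j^*$ and $(q-j)\beta_j^*=j\alpha_j^*$. Hence $\hat\alpha=\alpha-\alpha^*$ and $\hat\beta=\beta-\beta^*$ also satisfy \eqref{eq:levels}, and $\hat\alpha_0=0$.

By summation by parts, a sequence with nonnegative partial sums has a nonnegative sum against any nonnegative, nonincreasing weights. Put $U_k=\sum_{j=1}^kj\hat\alpha_j$ and $V_k=\sum_{j=1}^kj\hat\beta_j$. Induction on $k=1,\dots,q-1$ gives first
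\[
V_k\ge\sum_{j=1}^{k-1}\frac{p-j}{j}\,(j\hat\alpha_j)\ge0,
\qquad\text{and then}\qquad
U_k\ge\sum_{j=1}^{k}\frac{q-j}{j}\,(j\hat\beta_j)\ge0 .
\]
Finally, the weights $1/j$ give $\sum_{j=1}^{q-1}\hat\alpha_j\ge0$. By Vandermonde's identity,
\[
\sum_{j=0}^{q-1}\alpha_j\ge\sum_{j=0}^{q-1}\binom pj\binom{q-1}{j}=\binom{p+q-1}{q-1}.\qedhere
\]
\end{proof}

\section{Proof of Theorem \ref{thm:exact}}\label{app:exact}

By Proposition \ref{prop:basic}, only achievability is needed. Put
\[
P=\binom{D+s}{s},\qquad W=30cs^2P,\qquad g=\gcd(K,L),\qquad K'=K/g .
\]
Then $g$ divides $s$, and $K'\ge i$. The hypothesis says that $i\ge2sW$, and it implies $cK'/P\ge60D^2$. The following lemma supplies the colors.

\begin{lemma}\label{lem:seq}
There is a sequence $Q_0,\dots,Q_{cK'-1}$ of $s$-subsets of $[D+s]$ with the following properties.
\begin{enumerate}
\item For each $(s-1)$-subset $T$, the number of terms containing $T$ is divisible by $D$.
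\item Among any $\ell\le cK'$ cyclically consecutive terms, each $s$-subset occurs between $\ell/P-6D$ and $\ell/P+6D$ times.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $t$ range over the maximal prime powers dividing $s$. For each $t$, choose $s/t$ disjoint subsets of $[D+s]$ of size $2t-1$, which is possible since $D+s\ge2s$. Let $\mathcal H_t$ consist of the $s$-sets that have exactly $t$ elements in each of these subsets. Every $(s-1)$-set lies in either $0$ or $t$ members of $\mathcal H_t$. By Lucas' theorem, $|\mathcal H_t|=\binom{2t-1}{t}^{s/t}$ is coprime to $t$.

Thus no prime factor of $s$ divides all the numbers $(s/t)|\mathcal H_t|$, and there are integers $\gamma_t$ with $\sum_t\gamma_t(s/t)|\mathcal H_t|\equiv1\pmod s$. The integer function $\nu=\sum_t\gamma_t(s/t)\mathbf 1_{\mathcal H_t}$ on $s$-sets satisfies
\[
\sum_Q\nu(Q)\equiv1,\qquad \sum_{Q\supset T}\nu(Q)\equiv0\pmod s
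\]
for every $(s-1)$-set $T$. Let $\mu(Q)\in\{0,\dots,D-1\}$ be the residue of $cK'\nu(Q)$ modulo $D=cs$. Then
\[
\sum_Q\mu(Q)\equiv cK',\qquad \sum_{Q\supset T}\mu(Q)\equiv0\pmod D,
\]
and $\sum_Q\mu(Q)<DP\le cK'$. Go through the $P$ sets cyclically, adding $D$ to $\mu(Q)$ at each step, until the total is $cK'$. The congruences are preserved, and any two values of $\mu$ now differ by less than $2D$.

Write the sequence in rounds, where round $r$ lists once each $Q$ with $\mu(Q)\ge r$. Each $Q$ occurs $\mu(Q)$ times, which gives the first property. In any prefix, the counts of two sets differ by at most $2D$, so each count is within $2D$ of the average. The count in a cyclic interval is a signed sum of at most three prefix counts, which gives the second property.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:exact}]
\emph{Initial positions.} For $0\le\rho<g$, the users congruent to $\rho$ modulo $g$ are exactly $\rho+yL$, $y=0,\dots,K'-1$. We call this ordered list \emph{lane} $\rho$, and call $y$ the \emph{coordinate} of the user.

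Index the $F$ subfiles by pairs $m=(e,h)$ with $0\le e<g$ and $0\le h<cK'$. Put $b_j=2W(j-1)$ for $j\in[s]$, and $b_{s+1}=i$. Then $b_{j+1}-b_j\ge2W$ for all $j\in[s]$. For each $m$ and each $j\in[s]$, place a \emph{token} $(m,j)$ at user
\[
e+\lfloor h/c\rfloor L+j+b_jL ,
\]
which lies in lane $e+j$ modulo $g$. As $m$ varies, $e+\lfloor h/c\rfloor L$ takes every value in $\Z_K$ exactly $c$ times. So every user holds $D$ tokens. The \emph{color} of token $(m,j)$ is the $j$th smallest element of $Q_h$, and its \emph{type} is the set of the other $s-1$ elements.

\emph{Bundles.} Fix a lane and a type $T$. Tokens of this type have $D+1$ possible colors. Each such color $\omega$ determines $Q=T\cup\{\omega\}$ and the index $j$, and the lane then determines $e$. The tokens of type $T$ and color $\omega$ in the lane therefore correspond to the indices $h$ with $Q_h=Q$. Their coordinates are $\lfloor h/c\rfloor$ plus a constant, modulo $K'$. Lemma \ref{lem:seq} now gives two facts.
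\begin{itemize}
\item The number of tokens of type $T$ in the lane is divisible by $D$.
\item Any $\ell$ consecutive users of the lane hold between $c\ell/P-6D$ and $c\ell/P+6D$ tokens of type $T$ and color $\omega$.
\end{itemize}
Let $r_0=13D(D+1)$. The lane holds at least $(D+1)(60D^2-6D)\ge r_0D$ tokens of type $T$. Sort them by coordinate, breaking ties arbitrarily. Cut the sorted list into runs, each of length $rD$ for some integer $r$ with $r_0\le r<2r_0$.

Consider a run of $rD$ tokens that spans $\ell$ users of the lane. It contains all tokens of type $T$ at these users, except possibly some at the first and the last. So each of the $D+1$ colors occurs in the run between $c(\ell-2)/P-6D$ and $c\ell/P+6D$ times. Two color counts therefore differ by at most $13D$, and each count is at most
\[
\frac{rD}{D+1}+13D\le r .
\]
The average count is less than $2r_0D/(D+1)=26D^2$. Hence $\ell-2<(26D^2+6D)P/c\le29cs^2P$, and so $\ell-1\le W$.

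Sort the run by color, and deal its tokens cyclically into $r$ \emph{bundles}. No color occurs more than $r$ times, so every bundle has $D$ distinct colors. Doing this for all runs, types and lanes partitions the tokens into bundles of size $D$. The tokens of a bundle have the same lane and the same type, their colors are distinct, and their coordinates differ by at most $W$.

\emph{Moving the tokens.} In each lane, form a bipartite multigraph between users and bundles with one edge for each token. It is $D$-regular, so it has a perfect matching by Hall's theorem. Move all tokens of each bundle to the user matched with that bundle.

Let $\delta_{m,j}$ be the new coordinate of token $(m,j)$ minus its old coordinate, as an integer. The matched user held one of the tokens of the bundle, so $|\delta_{m,j}|\le W$. Every user holds $D$ tokens both before and after the move. Therefore
\begin{equation}\label{eq:flow}
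\sum_{(m,j)\text{ in lane }\rho}\delta_{m,j}=0\qquad\text{for every }\rho .
\end{equation}
With $\delta_{m,s+1}=\delta_{m,1}$, define
\[
a_{m,j}=e+\lfloor h/c\rfloor L+j+(b_j+\delta_{m,j})L,\qquad j\in[s+1].
\]
Token $(m,j)$ is now at user $a_{m,j}$. We have $a_{m,s+1}=a_{m,1}+K$ and $a_{m,j+1}-a_{m,j}=1+\lambda_{m,j}L$, where
\[
\lambda_{m,j}=b_{j+1}-b_j+\delta_{m,j+1}-\delta_{m,j}\ge0 .
\]
So $(a_{m,1},\dots,a_{m,s})$ is admissible, and we store subfile $m$ by rule \eqref{eq:store}. The tokens of a subfile are at distinct users. Each user thus misses exactly $D$ subfiles, and finds each of the others in exactly one cache.

\emph{The memory constraint.} Let $\kappa(k)$ be the number of subfiles in cache $k$. For every user $u$,
\[
\kappa(u)+\dots+\kappa(u+L-1)=F-D .
\]
Subtracting consecutive equations gives $\kappa(u+L)=\kappa(u)$. So $\kappa$ is constant on each residue class modulo $g$.

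By \eqref{eq:store}, the total load of the $K'$ caches in class $\rho$ is the sum of $\lambda_{m,j}$ over the tokens in lane $\rho$. Since $g$ divides $s$, the map $(m,j)\mapsto(m,j+1)$, with $(m,s)\mapsto(m,1)$, is a bijection from the tokens of lane $\rho$ to those of lane $\rho+1$ modulo $g$. By \eqref{eq:flow}, the $\delta$ terms in this sum add up to zero. The lane contains $cK'$ tokens for each $j$, so the total load is
\[
cK'\sum_{j=1}^s(b_{j+1}-b_j)=cK'i .
\]
Hence every cache stores exactly $ci$ subfiles.

\emph{Delivery.} Give the message $x_{a_{m,j},m}$ the color of token $(m,j)$. Suppose that user $v$ holds a bundle of type $T$. Its $D$ wanted messages have distinct colors outside $T$. By the definition of type, every message in $\cI_v$ has a color in $T$. The coloring is thus proper, and each user sees $D+s-1$ of the $D+s$ colors. By Lemma \ref{lem:local}, $D+s-1$ XORs suffice, and the rate is $R_l(M)$.
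\end{proof}

\section{Proof of Theorem \ref{thm:converse}}\label{app:converse}

\begin{proof}
There are finitely many placements, so one of them is optimal. Let $G$ be its missing graph, and write
\[
S=S^*(G)=FR_F^*(M)=D+s-1+\theta .
\]
By Proposition \ref{prop:basic} and its proof, $\theta\ge0$ and every user has degree at least $D$. We compare the expansion required by Theorem \ref{thm:icp} with the expansion that the ring permits.

\emph{Good subfiles.} Let $i_m$ be the number of caches that store subfile $m$, and put $e_m=\theta+(i_m-i)L$. Each cache is read by $L$ users. Together with \eqref{eq:size}, this gives
\begin{equation}\label{eq:sandwich}
s+\theta-e_m=K-i_mL\le|A_m|\le s+\theta .
\end{equation}
In particular $e_m\ge0$. The memory constraint gives $\sum_mi_m\le Fi$, so the average of $e_m$ is at most $\theta$. Call $m$ \emph{good} if $e_m\le4\theta$. At least $3F/4$ subfiles are good, and all are good if $\theta=0$. With $\tau=1+4\theta$, every good subfile satisfies
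\begin{equation}\label{eq:good}
|A_m|\ge s-3\theta=S-D+2-\tau .
\end{equation}

\emph{The ring limits expansion.} Let $m$ be good, and let $v,v+d\in A_m$ with $0<d<K$. Each cache storing $m$ is read by a window of $L$ consecutive users, and this window avoids $A_m$. So it lies either entirely between $v$ and $v+d$, or entirely on the other side of the ring. Suppose that $b$ windows lie between them, and that their union has size $bL-o$. The overlap $o$ is at most the overlap of all $i_m$ windows, so by \eqref{eq:sandwich},
\[
0\le o\le i_mL-(K-|A_m|)\le e_m\le4\theta .
\]
The remaining users among $v+1,\dots,v+d$ belong to $A_m$. Hence $d=bL+j$ for an integer $j$ with $-4\theta\le j\le s+\theta$. If $b>i$, then $(b-i)L\le(i_m-i)L\le3\theta$, and we move this amount into $j$. In all cases,
\[
d=bL+j,\qquad0\le b\le i,\qquad-4\theta\le j\le s+4\theta .
\]
Add at most $k$ such offsets, and use $iL\equiv-s\pmod K$ at most $k$ times. The result is congruent to $b'L+j'$ for integers $0\le b'<i$ and $|j'|\le k(s+4\theta)$. So the number of users within $k$ hops of a given user, through good subfiles, is at most
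\begin{equation}\label{eq:ball}
i\bigl(2k(s+4\theta)+1\bigr).
\end{equation}

\emph{Part (a).} Here $\theta=0$ and $\tau=1$. All subfiles are good and have degree $s$. Theorem \ref{thm:icp} applies with $G'=G$, $p=D$ and $q=s$. It gives at least $\binom{D+s-1}{s-1}$ users within $s-1$ hops of any user. This number is at most $K$, and by \eqref{eq:ball} it is at most $2s^2i$.

\emph{Part (b).} Let $q=\lfloor s/(4\tau)\rfloor$. We claim that $q\le\log_2(4s^2i)$. We may assume $q\ge1$, and then $\theta<s/16$. By \eqref{eq:good}, the good subfiles are incident with at least $\frac34F\cdot\frac{13}{16}s>Fs/2$ edges.

Keep only the good subfiles. Then repeatedly delete any user of current degree below $D/4$ and any subfile of current degree below $s/4$. These deletions remove at most $KD/4+Fs/4=Fs/2$ edges. A nonempty subgraph $G'$ therefore remains, in which all degrees are at least $s/4\ge q\tau$. Theorem \ref{thm:icp} with $p=q$, together with \eqref{eq:ball}, gives
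\[
2^{q-1}\le\binom{2q-1}{q-1}\le i\bigl(2(q-1)(s+4\theta)+1\bigr)\le2s^2i .
\]
This proves the claim. It follows that
\[
\frac{s}{4(1+4\theta)}<q+1\le\log_2(8s^2i),
\]
and solving for $\theta$ completes the proof.
\end{proof}

\section{Proof of Theorem \ref{thm:approx}}\label{app:approx}

\begin{proof}
The lower bound is Proposition \ref{prop:basic}. For the upper bound, put
\[
h=2(c+1),\qquad\eta=\frac{\min\{\epsilon,1\}}{7h},\qquad n=\lceil4\eta^{-2}\ln s\rceil,\qquad q=(c+1)n .
\]
There is an $s_0=s_0(c,\epsilon)\ge1+1/\epsilon$ such that
\begin{equation}\label{eq:union}
n^{2n}e^{-2\eta^2s}<1\qquad\text{for all }s\ge s_0 .
\end{equation}
Also $\ln(3csq^{n+2})=O(\ln s\cdot\ln\ln s)$, with a constant that depends only on $c$ and $\epsilon$. So we can choose $C$ such that the hypothesis implies that of Theorem \ref{thm:exact} when $3\le s<s_0$, and implies
\begin{equation}\label{eq:room}
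i\ge3csq^{n+2}
\end{equation}
when $s\ge s_0$. Only the second case needs an argument.

\emph{Placement.} There are vectors $z_1,\dots,z_s\in\{-1,1\}^n$ with $|\langle z_j,z_l\rangle|\le\eta n$ for all $j\ne l$. Indeed, by Hoeffding's inequality, a pair of random vectors fails with probability at most $2e^{-\eta^2n/2}\le2/s^2$, and there are fewer than $s^2/2$ pairs. Define
\[
b_l=s\sum_{k=1}^nz_{l,k}q^k,\qquad a_{r,l}=l+rb_lL\qquad(r\in[c],\ l\in[s]),
\]
where the vectors are numbered so that $b_1\le\dots\le b_s$. Since $|b_l|\le2sq^n$, we have $r(b_s-b_1)\le i$ by \eqref{eq:room}. So each tuple $(a_{r,1},\dots,a_{r,s})$ is admissible.

Index the subfiles by $(r,u)\in[c]\times\Z_K$. Store subfile $(r,u)$ by applying \eqref{eq:store} to the tuple $(u+a_{r,1},\dots,u+a_{r,s})$. Each subfile is in $i$ caches and the placement is invariant under rotation. Hence each cache stores $ci$ subfiles.

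\emph{Separating the entries of a tuple.} For $k\in[n]$, let $\xi_k$ be an integer nearest to $K/(Lsq^{k+1})$. Define the homomorphism $\psi_k:\Z_K\to\mathbb R/\Z$ by $\psi_k(u)=\xi_ku/K$. By \eqref{eq:room}, $|a_{r,l}|/K\le3csq^n/i\le q^{-2}$. Hence $\xi_ka_{r,l}/K$ is within $q^{-2}$ of
\[
\frac{a_{r,l}}{Lsq^{k+1}}=\frac{l}{Lsq^{k+1}}+r\sum_{k'=1}^nz_{l,k'}q^{k'-k-1}.
\]
The first term on the right is at most $q^{-2}$. The terms with $k'>k$ are integers, and those with $k'<k$ contribute at most $2cq^{-2}$ in absolute value. Thus $\psi_k(a_{r,l})$ is within $(2c+2)q^{-2}$ of $rz_{l,k}/q$ on the circle $\mathbb R/\Z$.

For $j\in[s]$, put $\chi_j=\sum_kz_{j,k}\psi_k$. Then $\chi_j(a_{r,l})$ is within $n(2c+2)q^{-2}=2/q\le\eta$ of $r\langle z_j,z_l\rangle/q$. Consequently,
\begin{equation}\label{eq:chars}
\chi_j(a_{r,l})\text{ is within }2\eta\text{ of }
\begin{cases}r/(c+1)&\text{if }l=j,\\0&\text{if }l\ne j.\end{cases}
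\end{equation}

\emph{A proper coloring.} For each $j$, divide the circle into $h$ equal half-open arcs. Rotate these $s$ partitions independently and uniformly at random. Consider the message of subfile $(r,u)$ that is wanted by user $u+a_{r,j}$. Give it the color $(j,J)$, where $J$ is the arc of the $j$th partition that contains $\chi_j(u)$.

User $v$ misses the subfiles $(r,v-a_{r,l})$, for $r\in[c]$ and $l\in[s]$. Fix $j$. The colors $(j,\cdot)$ that this user sees come from the points $\chi_j(v)-\chi_j(a_{r,l})$, and the wanted messages are those with $l=j$. By \eqref{eq:chars}, the point of a wanted message is at distance at least $1/(c+1)-4\eta>1/h$ from each of the other points. So the coloring is proper.

The points with $l\ne j$ are all within $2\eta$ of $\chi_j(v)$. They occupy at most two arcs, and only one unless an arc endpoint is within $2\eta$ of $\chi_j(v)$. In the latter event, call $j$ \emph{bad} for $v$. The number of colors that $v$ sees is at most $(c+1)s$ plus the number of its bad indices.

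\emph{Few indices are bad.} Round each $\psi_k(v)$ down to a multiple of $n^{-2}$. This moves each $\chi_j(v)$ by at most $1/n\le\eta$, and there are at most $n^{2n}$ rounded vectors, regardless of $K$. Fix one of them. For each $j$, an arc endpoint lies within $3\eta$ of the rounded value of $\chi_j$ with probability at most $6h\eta$, and these $s$ events are independent. By Hoeffding's inequality, more than $(6h+1)\eta s$ of them occur with probability at most $e^{-2\eta^2s}$.

By \eqref{eq:union}, there are rotations for which every user has at most $(6h+1)\eta s\le\epsilon s$ bad indices. Lemma \ref{lem:local} then gives
\[
FR_F^*(M)\le(c+1+\epsilon)s\le(1+\epsilon)\bigl((c+1)s-1\bigr),
\]
where the last step uses $s\ge1+1/\epsilon$.
\end{proof}

\section{Example}\label{app:example}

We give the policy of Example \ref{ex:small}, with $N=K=F=27$, $L=2$, $i=12$ and $s=3$. It is constructed by hand, since these parameters are below the sufficient bound of Theorem \ref{thm:exact}.

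\emph{Placement policy:} Index the subfiles by $z=(z_1,z_2,z_3)\in\{0,1,2\}^3$, with subscripts read modulo $3$. Define
\[
\bigl(\phi(x,y)\bigr)_{x,y=0}^{2}=\begin{pmatrix}0&1&6\\2&3&7\\4&5&8\end{pmatrix},
\qquad a_j=9j+2\phi(z_{j+1},z_{j+2}).
\]
Then $a_4=a_1+27$, and
\[
a_{j+1}-a_j=9+2\bigl(\phi(z_{j+2},z_j)-\phi(z_{j+1},z_{j+2})\bigr).
\]
For each $x$, the largest entry of column $x$ exceeds the smallest entry of row $x$ by at most $4$. These differences are therefore odd and positive, and $(a_1,a_2,a_3)$ is admissible. Store subfile $z$ by rule \eqref{eq:store}. For instance, subfile $(0,0,0)$ is missed by users $9$, $18$ and $0$, and is stored in caches $11,13,15,17,20,22,24,26,2,4,6,8$.

The three sets $9j+\{0,2,\dots,16\}$, $j\in[3]$, partition $\Z_{27}$. Each user thus corresponds to exactly one index $j$ and one pair $(z_{j+1},z_{j+2})$. It misses the three subfiles obtained by varying $z_j$. So any two adjacent caches hold $24$ subfiles between them. As $27$ is odd, every cache holds $12$.

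\emph{Delivery policy:} Give the message of subfile $z$ wanted by user $a_j$ the color $(j,z_j)$. The user with data $(j,z_{j+1},z_{j+2})$ wants one message of each of the colors $(j,0)$, $(j,1)$ and $(j,2)$. Its six interfering messages have only the two colors $(j+1,z_{j+1})$ and $(j+2,z_{j+2})$, with first coordinates read modulo $3$. The coloring is proper and each user sees five colors. By Lemma \ref{lem:local}, five transmissions suffice, and so $R^*_{27}(12)=5/27$.

\end{document}
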